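# Imprecision Makes Marginal MAP Quasi-Polynomial in Credal Sentential Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

*Credal sentential decision diagrams* are logic circuits whose gates carry sets of probability mass functions. They are used to test whether a most probable explanation is robust to the choice of parameters. The existing test assumes that every variable is either queried or observed. Once variables are summed out, finding the explanation is the *marginal MAP* problem, which is NP-hard even with sharp parameters.

We show that a fixed amount of imprecision makes the corresponding credal tasks quasi-polynomial. Consider a diagram of size $N$ over $n$ variables, of any topology, whose parameters are each free to vary by a factor $1+\varepsilon$. Three algorithms are derived:

1. An undominated explanation is found with high probability in time $N^{O(\log n\log N/\varepsilon)}$.
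2. The exact marginal MAP of the underlying sharp model is found in that time multiplied by the number of undominated explanations. A robust explanation is therefore found in quasi-polynomial time whenever it exists.
3. On every instance, a compatible sharp model and its exact marginal MAP are found in expected time $N^{\mathrm{polylog}(N)/\varepsilon}$.

Under the randomised exponential time hypothesis, all three tasks require time $N^{\Omega(\log N/\varepsilon)}$. The algorithms also cover credal trees and imprecise hidden Markov models. For credal polytrees, finding a robust explanation remains NP-hard under randomised reductions.

## 1. Introduction

Probabilistic circuits represent joint mass functions in a form that makes inference efficient. *Probabilistic sentential decision diagrams* (PSDDs) [1] do so while enforcing logical constraints. Their parameters are unreliable when data are scarce, and this has motivated credal versions, first of sum-product networks [2] and then of PSDDs.

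The latter are the *credal sentential decision diagrams* (CSDDs) of Mattei, Antonucci, Mauá, Facchini and Villanueva Llerena [3]. One of their algorithms tests whether a most probable explanation is *robust*, that is, the same for all the PSDDs compatible with the CSDD. The test starts from the explanation computed in one PSDD, so it is restricted to explanations of *all* the unobserved variables.

Usually only some variables are of interest and the others must be summed out. This *marginal MAP* task is NP-hard already for hidden Markov models [4], and it is hard to approximate in circuits [5]. Exact solvers take exponential time in the worst case [6], and the approximation scheme of [4] is exponential in the number of states per variable. For credal networks, marginal MAP has been addressed by exponential-time algorithms and heuristics [7]. The efficient methods for robust or undominated explanations [3, 8, 9] concern settings where the sharp problem is already easy.

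Since credal models include sharp ones, one might expect credal marginal MAP to be at least as hard. We show that it is much easier as soon as the local credal sets have some width. Suppose that each parameter may vary by a factor $1+\varepsilon$ around a nominal value, for a fixed $\varepsilon>0$. Then an explanation that is optimal under either of the two standard credal criteria, *maximality* and *E-admissibility*, can be found in quasi-polynomial time on every instance. Moreover, up to a quasi-polynomial factor, the cost of the *sharp* problem is at most the number of explanations between which the credal model is undecided. A lower bound shows that quasi-polynomial time is also necessary.

These results can be read as statements about perturbation stability in the sense of Bilu and Linial [10]. An algorithm for E-admissibility is a *certified algorithm* in the sense of Makarychev and Makarychev [11]. Stability has been exploited for MAP inference in Potts models, where no variable is summed out [12].

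Our algorithms raise the marginal to a power. This is an established device for marginal MAP [13], and integer powers of structured circuits are known to be computable [14]. What is new is that imprecision makes a polylogarithmic power sufficient. We know of no earlier sub-exponential bound for any of the three tasks.

Section 2 gives a small example and Section 3 the background. Section 4 states the assumption on the credal sets. The algorithms are in Sections 5 and 6, the lower bounds in Section 7, and the conclusions in Section 8. All proofs are in the appendix.

## 2. An Introductory Example

Take three Boolean variables subject to the constraint $X_2\leftrightarrow(H\wedge X_1)$. A diagram for it first decides $H$ and then $X_1$. It has three parameters, with nominal values $\mathbb P(H)=0.5$ and $\mathbb P(X_1|H)=\mathbb P(X_1|\neg H)=0.6$. Summing out $H$ gives, for $(X_1,X_2)$,
$$\mathbb P(00)=0.4,\qquad \mathbb P(10)=\mathbb P(11)=0.3,\qquad \mathbb P(01)=0 .$$
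The marginal MAP is $00$. Maximising over all three variables misses it, and so does taking the most probable value of each variable separately.

Now let the first parameter range over $[0.47,0.53]$ and the other two over $[0.57,0.63]$. Then $\mathbb P(00)\ge0.37$, while each competitor has probability at most $0.53\cdot0.63<0.34$. So $00$ is robust. After the nominal probabilities are cubed and normalised, $00$ has more than half of the mass, and it can be read off the single-variable marginals.

In a large circuit there are exponentially many competitors. A small power works only if robustness forces distant competitors to be much less probable. Hamming distance is not the right measure for this. If $X_2$ is replaced by a million copies of itself, one competitor becomes very distant, yet the same three parameters decide the comparison. Section 5 introduces a distance that accounts for such constraints.

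## 3. Background

### 3.1. Credal Sentential Decision Diagrams

A *vtree* is a full binary tree whose leaves correspond to $n\ge2$ Boolean variables. We speak of *vertices* of the vtree and *nodes* of the diagram.

In a sentential decision diagram normalised for the vtree, every node belongs to a vertex, and the root is the only node at the root vertex. A node at a leaf is a literal or a constant. A node at an internal vertex is a set of *elements* $(p,s)$. The *prime* $p$ is a node at the left child, the *sub* $s$ is a node at the right child, and the primes form a logical partition. Nodes may be shared freely.

The *branches* of an internal node are its elements with a satisfiable sub. A leaf node $\top$ has two branches, one for each value of its variable, and a literal has one. Branches of distinct nodes are regarded as distinct.

A PSDD $\theta$ assigns to each node $a$ a positive mass function $\theta_a$ on its branches. A *run* $T$ starts at the root, draws a branch, and continues independently from its prime and its sub. It thus visits exactly one node $a_v$ and one branch $b_v$ at each vertex $v$, and has probability
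$$\mathbb P_\theta(T)=\prod_v\theta_{a_v}(b_v).$$
The branches at the leaves give values to all the variables, and this defines the joint mass function $\mathbb P_\theta$.

Nodes visited by no run are discarded. We write $N$ for the number of branches. It is at least $n$ and at most linear in the usual size of the diagram.

A CSDD assigns to each node $a$ a *credal set* $\mathbb K_a$ of positive mass functions on its branches. A PSDD is *compatible* with the CSDD if $\theta_a\in\mathbb K_a$ for all $a$. A shared node has a single $\theta_a$ for all its contexts.

Our algorithms and their proofs use only the description by runs, and never the fact that primes form a partition. They therefore apply to credal trees under strong independence, with separately specified credal sets and arbitrary finite domains. For this, use one node for each variable and each value of its parent. Its branch for a value leads, through single-branch nodes, to a binary code of that value and to the corresponding nodes of the children. Imprecise hidden Markov models are a special case.

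### 3.2. Explanations

Split the variables into queried variables $\mathbf X$, observed variables with value $\mathbf e$, and hidden variables. We assume that $\mathbf e$ has positive probability.

An *explanation* is a configuration $\mathbf x$ of $\mathbf X$, viewed as a 0/1 vector. It is a *marginal MAP* of $\theta$ if it maximises $\mathbb P_\theta(\mathbf x,\mathbf e)$. The following criteria are standard [3, 15].

**Definition 1.** An explanation $\mathbf x$ *dominates* $\mathbf y$ if $\mathbb P_\theta(\mathbf x,\mathbf e)>\mathbb P_\theta(\mathbf y,\mathbf e)$ for every compatible $\theta$. An explanation is

- *maximal* if no explanation dominates it;
- *E-admissible* if it is a marginal MAP of some compatible PSDD;
- *robust* if it dominates every other explanation.

E-admissible explanations are maximal. Dominance is a strict partial order, so every non-maximal explanation is dominated by a maximal one. In particular, an explanation is robust if and only if it is the only maximal one.

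### 3.3. Powers of a PSDD

For an integer $k\ge1$ and a partial configuration $\mathbf u$ of $\mathbf X$, put
$$W_{\theta,k}(\mathbf u):=\sum_{\mathbf y\text{ extending }\mathbf u}\mathbb P_\theta(\mathbf y,\mathbf e)^k,\qquad \pi_{\theta,k}(\mathbf y):=\frac{\mathbb P_\theta(\mathbf y,\mathbf e)^k}{W_{\theta,k}(\emptyset)} .$$

**Lemma 1** (see [14])**.** *The value $W_{\theta,k}(\mathbf u)$ can be computed in time $N^k$ times a polynomial in $k$ and the encoding length of the PSDD. The same time suffices to compute marginals of $\pi_{\theta,k}$ and to sample from it.*

## 4. Imprecision and Tilts

**Definition 2.** Let $0<\varepsilon\le1$. A CSDD is *$\varepsilon$-imprecise* around a *nominal* PSDD $\theta^0$ if every $\mathbb K_a$ contains all the mass functions $\theta_a$ such that
$$\frac{\theta^0_a(b)}{1+\varepsilon}\le\theta_a(b)\le(1+\varepsilon)\,\theta^0_a(b)\quad\text{for every branch } b. \tag{1}$$

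Nothing is required of nodes with a single branch, and the logical constraints remain exact. The usual credal sets satisfy the definition:

- The $\varepsilon$-contamination of $\theta^0_a$ consists of all $\theta_a\ge(1-\varepsilon)\theta_a^0$, so it contains the set (1).
- The imprecise Dirichlet model with strength $s$, $d$ observations and positive counts is $\min\{1,s/d\}$-imprecise around the maximum likelihood estimate.

The input of our algorithms is the diagram, the rational parameters $\theta^0$ and $\varepsilon$, and the query. Its length is denoted by $\ell$, and we write $\mathbb P_0$ for $\mathbb P_{\theta^0}$. The following two quantities are used throughout:
$$R:=\lfloor32\ln(2n)\rfloor+1,\qquad M:=4nN^{4R}.$$
Thus $\ln M=O(\log n\log N)$.

We build compatible PSDDs by reweighting runs inside a part of the vtree and renormalising there.

**Lemma 2** (Tilting)**.** *Let $\theta$ be a PSDD and $U$ a connected set of vertices with top vertex $v$. For each $u\in U$, let $g_u$ be a positive function on the branches at $u$. For a node $a$ at $v$, let $Z(a)$ be the expectation of $\prod_{u\in U}g_u(b_u)$ in a run of $\theta$ started at $a$. Then there are mass functions $\theta'$ for the nodes at the vertices of $U$ such that, for every run,*
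$$\prod_{u\in U}\frac{\theta'_{a_u}(b_u)}{\theta_{a_u}(b_u)}=\frac{\prod_{u\in U}g_u(b_u)}{Z(a_v)} .$$
*Each parameter changes by a factor between $1/G$ and $G$, where $G:=\prod_{u\in U}(\max g_u/\min g_u)$.*

## 5. Maximal and Robust Explanations in CSDDs

For a node $a$, let $\mathbf m_a$ list the probabilities that the queried variables below $a$ are true in a nominal run started at $a$. The evidence plays no role here. For a vertex $v$, let $C_v$ be the convex hull of the differences $\mathbf m_a-\mathbf m_{a'}$ over all nodes $a,a'$ at $v$.

**Definition 3.** Fix two explanations $\mathbf x$ and $\mathbf y$, and process the vertices bottom-up. At vertex $v$:

- let $U_v$ consist of $v$ and of the sets $U_u$ of its uncut children $u$;
- let $J_v$ be the set of queried variables at the leaves in $U_v$;
- *cut* $v$ if, on the coordinates $J_v$, the vector $\mathbf y-\mathbf x$ has $\ell_\infty$-distance greater than $1/4$ from $C_v$. A vertex with empty $J_v$ is not cut.

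The *cut distance* $D(\mathbf x,\mathbf y)$ is the number of cut vertices.

Informally, a vertex stays uncut when the remaining difference between the two explanations can be attributed to decisions taken above it.

**Example 1.** In Section 2, take $\mathbf x=00$ and $\mathbf y=11$. Both literals occur at the leaves of $X_1$ and $X_2$, so these leaves are not cut. Their parent has two nodes, with vectors $(0.6,0.6)$ and $(0.6,0)$, so it is cut. Hence $D(\mathbf x,\mathbf y)=1$.

The cut distance has two complementary properties. Few explanations are close to $\mathbf x$, and the credal sets can strongly favour any explanation that is far from $\mathbf x$.

**Lemma 3.** *For every $\mathbf x$ and every integer $D\ge0$, at most $M^D$ explanations $\mathbf y$ have $D(\mathbf x,\mathbf y)=D$. The only one at distance zero is $\mathbf x$.*

**Lemma 4.** *In an $\varepsilon$-imprecise CSDD, for all $\mathbf x,\mathbf y$ with $\mathbb P_0(\mathbf x,\mathbf e)>0$, there is a compatible $\theta$ such that*
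$$\frac{\mathbb P_\theta(\mathbf y,\mathbf e)}{\mathbb P_\theta(\mathbf x,\mathbf e)}\ge e^{\varepsilon D(\mathbf x,\mathbf y)/16}\,\frac{\mathbb P_0(\mathbf y,\mathbf e)}{\mathbb P_0(\mathbf x,\mathbf e)} .$$

Together they show that, at a polylogarithmic power, an explanation outweighs all those it dominates combined.

**Theorem 1.** *Consider an $\varepsilon$-imprecise CSDD. Let $0<\delta\le1$ and $k\ge16\,\varepsilon^{-1}\ln(2M/\delta)$. For every explanation $\mathbf x$,*
$$\sum_{\mathbf y\text{ dominated by }\mathbf x}\mathbb P_0(\mathbf y,\mathbf e)^k\le\delta\,\mathbb P_0(\mathbf x,\mathbf e)^k .$$

Algorithm 1 uses this power as the bound in a best-first search.

> **Algorithm 1** (Exact marginal MAP)
>
> 1. Set $k\leftarrow\lceil16\,\varepsilon^{-1}\ln(2M)\rceil$, order the variables of $\mathbf X$, and put the empty configuration in a queue.
> 2. Remove from the queue a configuration $\mathbf u$ with the largest $W_{\theta^0,k}(\mathbf u)$.
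> 3. If $\mathbf u$ is complete, output it. Otherwise insert its two extensions to the next variable and return to step 2.

**Theorem 2.** *Consider an $\varepsilon$-imprecise CSDD of any topology.*

*(a) With $k$ as in Theorem 1, a sample from $\pi_{\theta^0,k}$ is maximal with probability at least $1-\delta$. For $\delta=1/N$, such a sample can be drawn in time $N^{O(\log n\log N/\varepsilon)}\,\mathrm{poly}(\ell)$.*

*(b) If there are $A$ maximal explanations, Algorithm 1 outputs an exact marginal MAP of $\theta^0$ in time*
$$A\cdot N^{O(\log n\log N/\varepsilon)}\,\mathrm{poly}(\ell).$$
*If a robust explanation exists, then $A=1$ and the algorithm outputs that explanation.*

Algorithm 1 is deterministic and does not need to know $A$. Its output is always a nominal marginal MAP, since the credal sets enter only the bound on its running time.

## 6. E-admissible Explanations in CSDDs

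A maximal explanation need not be optimal for any single compatible PSDD. We now construct a compatible PSDD together with its exact marginal MAP. The idea is to sample from the power repeatedly and to move the parameters towards each sample, until one explanation holds most of the mass. The moves must respect both normalisation and the credal sets, so we make them through tilts at several scales.

Partition the vtree into *heavy paths* [16], by joining each internal vertex to a child with the most leaves. A root-to-leaf path meets at most $1+\log_2n$ heavy paths, each in an initial portion. Number the vertices of each heavy path from zero, starting at the top. A *segment of level $i$* consists of $2^i$ consecutive vertices of one heavy path, starting at a multiple of $2^i$.

Put $L:=(1+\lceil\log_2n\rceil)^2$. There are fewer than $4n$ segments and at most $L$ levels, and segments of the same level are disjoint. By binary expansion, every root-to-leaf path is a concatenation of at most $L$ segments.

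Let $\lambda$ assign a real number $\lambda_S(b)$ to each segment $S$ and each branch $b$ at its bottom vertex. The PSDD $\theta(\lambda)$ is obtained from $\theta^0$ by applying Lemma 2 to all the segments, in order of increasing level. The factor is $e^{\lambda_S(b)}$ at the bottom vertex of $S$ and one at its other vertices. We write $\mathbb P_\lambda$ for $\mathbb P_{\theta(\lambda)}$.

Let $\Pi_S(a,b)$ be the probability, just after $S$ is tilted, that a run from the node $a$ at the top of $S$ takes the branch $b$ at its bottom. Set
$$c:=\frac1{4L},\qquad \eta:=\frac{\varepsilon}{192L^2},\qquad \beta:=\Big\lceil\frac{1+\ln 3N}{\eta}\Big\rceil,\qquad t:=\ln\Big(1+\frac{c}{16\beta}\Big),\qquad \tau:=\frac{tc}4,$$
and let $r(z):=\sinh(\beta z)/N$.

**Definition 4.** Let $\mathbb P_\lambda(\mathbf y,\mathbf e)>0$, and condition a run of $\theta(\lambda)$ on $(\mathbf y,\mathbf e)$. Let $\mu_S$ be the distribution of its node at the top of $S$, and $\nu_S$ that of its branch at the bottom. The *defect* of $\mathbf y$ on $S$ is the vector
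$$\Delta_S:=\nu_S-\mu_S\Pi_S-r(\lambda_S),$$
where $r$ acts on each coordinate. The segment is *defective* if $\|\Delta_S\|_1>c$. We write $D_\lambda(\mathbf y)$ for the number of defective segments.

The distributions $\mu_S$ and $\nu_S$ are obtained by the usual upward and downward passes through the circuit.

> **Algorithm 2** (E-admissible explanation)
>
> 1. Set $k\leftarrow\lceil2\tau^{-1}\ln(8M)\rceil$ and $\lambda\leftarrow0$.
> 2. Let $\pi\leftarrow\pi_{\theta(\lambda),k}$, and let $\mathbf x$ give each queried variable its most probable value under $\pi$. If $\pi(\mathbf x)>1/2$, output $\mathbf x$ and $\theta(\lambda)$.
> 3. Sample $\mathbf y$ from $\pi$ and compute all its defects.
> 4. For every defective segment $S$, set $\lambda_S\leftarrow\lambda_S+t\,\mathrm{sign}(\Delta_S)$. Return to step 2.

The next two lemmas play the roles of Lemmas 3 and 4. The second uses the penalty
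$$\Psi(\lambda):=\sum_{S}\sum_b\frac{\cosh(\beta\lambda_S(b))}{\beta N},$$
whose partial derivatives are the numbers $r(\lambda_S(b))$.

**Lemma 5.** *For every $\lambda$ and every integer $D\ge0$, at most $M^D$ explanations $\mathbf y$ have $D_\lambda(\mathbf y)=D$.*

**Lemma 6.** *Throughout Algorithm 2, $\|\lambda\|_\infty\le\eta$ and $\theta(\lambda)$ satisfies (1). If the sample $\mathbf y$ changes $\lambda$ into $\lambda'$, then*
$$\ln\mathbb P_{\lambda'}(\mathbf y,\mathbf e)-\Psi(\lambda')\ \ge\ \ln\mathbb P_\lambda(\mathbf y,\mathbf e)-\Psi(\lambda)+\tau D_\lambda(\mathbf y).$$

**Theorem 3.** *For every $\varepsilon$-imprecise CSDD and every query, Algorithm 2 outputs a compatible PSDD and its unique marginal MAP. The output is always correct, and the expected running time is $N^{O(\varepsilon^{-1}\log^{11}N)}\,\mathrm{poly}(\ell)$.*

Theorem 3 is also a statement about sharp models. Marginal MAP can be solved exactly in any PSDD in quasi-polynomial time, provided that the algorithm may first change each parameter by at most, say, one per cent of its value.

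## 7. Lower Bounds

We assume the randomised exponential time hypothesis. By the sparsification lemma [17], it gives a constant $c_0>0$ such that no bounded-error algorithm decides the satisfiability of 3-CNF formulae with $m$ clauses in time $O(2^{c_0m})$.

**Theorem 4.** *Under this hypothesis there is a constant $c_1>0$ such that the following holds for every fixed rational $\varepsilon\in(0,1]$. No bounded-error algorithm finds the robust explanation of every $\varepsilon$-imprecise CSDD that has one in time $N^{c_1\varepsilon^{-1}\log_2N}\,\mathrm{poly}(\ell)$.*

A robust explanation is the only maximal one and the only E-admissible one. The bound therefore applies to all the tasks of Theorems 2 and 3. The exponent in Theorem 2 is optimal up to a factor $O(\log n)$, and its dependence on $\varepsilon$ is the right one.

The upper bounds also depend on where the imprecision sits. They hold for circuits and credal trees, but do not extend to polytrees.

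**Theorem 5.** *Fix a rational $\varepsilon\in(0,1]$. Consider credal polytrees under strong independence in which every conditional mass function ranges over the set (1), so that zero probabilities stay zero. Finding the robust explanation, when one exists, is NP-hard under randomised reductions.*

## 8. Conclusions

With any fixed amount of local imprecision, maximal, E-admissible and robust marginal MAP explanations of a CSDD can be found in quasi-polynomial time, whatever its topology. Under the randomised exponential time hypothesis, polynomial time is impossible. Sharp marginal MAP can take more than quasi-polynomial time only on queries for which the credal model is undecided among very many explanations.

These are complexity results. The constants are large and have not been optimised, and the algorithms find a robust explanation without deciding whether one exists. Two questions remain open. The first is whether the factor $\log n$ between Theorems 2 and 4 can be removed. The second is whether contamination sets, which can be much larger than the sets (1) used in Theorem 4, admit a polynomial algorithm for fixed $\varepsilon$.

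## Appendix: Proofs

We use two standard facts.

**(F1)** If a random variable $Y$ takes values in an interval of length $w$, then $\mathbb EY\le\ln\mathbb Ee^Y\le\mathbb EY+w^2/8$. These are Jensen's inequality and Hoeffding's lemma [18].

**(F2)** A convex combination of vectors in $[-1,1]^{n'}$, with $n'\le n$, is at $\ell_\infty$-distance less than $1/4$ from an average of $R$ of these vectors, repetitions allowed.

Fact (F2) is Maurey's sampling argument. Draw $R$ vectors independently according to the weights of the combination. By Hoeffding's inequality, the probability that some coordinate of their average deviates by $1/4$ or more is at most $2ne^{-R/32}<1$.

**Proof of Lemma 1.** For nodes $a_1,\dots,a_k$ at a vertex $v$, let
$$W(a_1,\dots,a_k):=\sum_{\mathbf y_v}\prod_{i=1}^k\mathbb P_{a_i}(\mathbf y_v,\mathbf e_v).$$
Here $\mathbb P_a$ refers to a run started at $a$, and $\mathbf y_v$ ranges over the configurations of the queried variables below $v$ that agree with $\mathbf u$. At a leaf this is computed directly. At an internal vertex,
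$$W(a_1,\dots,a_k)=\sum\Big(\prod_{i=1}^k\theta_{a_i}(p_i,s_i)\Big)W(p_1,\dots,p_k)\,W(s_1,\dots,s_k),$$
where the sum is over all choices of a branch $(p_i,s_i)$ of each $a_i$. There are at most $N^k$ terms in total, and the value at $k$ copies of the root is $W_{\theta,k}(\mathbf u)$. Marginals are ratios of such values, and samples are drawn one variable at a time. ∎

**Proof of Lemma 2.** For a node $a$ at $u\in U$, let $Z(a)$ be the expected product of the factors at and below $u$ in a run started at $a$. Put $Z=1$ for nodes at vertices outside $U$.

For a branch $b=(p,s)$ of $a$, let $Z(a,b):=g_u(b)Z(p)Z(s)$. At a leaf, let $Z(a,b):=g_u(b)$. Since $U$ is connected, $Z(a)=\sum_b\theta_a(b)Z(a,b)$. Hence
$$\theta'_a(b):=\theta_a(b)\,Z(a,b)/Z(a)$$
is a mass function, and the product along a run telescopes as claimed. Both $Z(a,b)$ and $Z(a)$ are averages of the same product of factors, so their ratio lies in $[1/G,G]$. ∎

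**Proof of Lemma 3.** We show how to recover $\mathbf y$ from $\mathbf x$ and a short description. First specify the $D$ cut vertices, in at most $(2n)^D$ ways. This determines all the sets $J_v$. Every queried variable lies in $J_v$ for a vertex $v$ that is cut or is the root. There are three cases.

- If the root is uncut, then $\mathbf y=\mathbf x$ on its set $J_v$, because $C_v=\{0\}$ at the root.
- If a leaf is cut, then $\mathbf y$ and $\mathbf x$ differ at its variable, because $0\in C_v$.
- If an internal vertex $v$ is cut, then $J_v$ is the union of the sets $J_u$ of its uncut children. On each such $J_u$, the vector $\mathbf y-\mathbf x$ is within $1/4$ of $C_u$. By (F2), it is at distance less than $1/2$ from an average of $R$ differences $\mathbf m_a-\mathbf m_{a'}$. Being integral, it is recovered by rounding this average. So $4R$ nodes determine $\mathbf y$ on $J_v$.

There are at most $(2nN^{4R})^D\le M^D$ descriptions. When $D=0$, the first case gives $\mathbf y=\mathbf x$. ∎

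**Proof of Lemma 4.** Let $v$ be a cut vertex, and restrict all vectors to $J_v$. By the duality of $\ell_1$ and $\ell_\infty$, there is a vector $\alpha$ with $\|\alpha\|_1\le1$ such that $\langle\alpha,\mathbf y-\mathbf x-\mathbf w\rangle>1/4$ for all $\mathbf w\in C_v$. Put $\kappa_v:=\max_{a}\langle\alpha,\mathbf x-\mathbf m_{a}\rangle$, the maximum being over the nodes at $v$. Then, for every node $a$ at $v$,
$$\langle\alpha,\mathbf x-\mathbf m_a\rangle\le\kappa_v,\qquad\langle\alpha,\mathbf y-\mathbf m_a\rangle\ge\kappa_v+\tfrac14 .$$

Apply Lemma 2 to $\theta^0$ and $U_v$. Use the factor $\exp(\varepsilon\alpha_jX_j/2)$ at the leaf of each $X_j\in J_v$, and the factor one elsewhere. Then $G\le e^{\varepsilon/2}\le1+\varepsilon$, so the new parameters satisfy (1).

The variable $\langle\alpha,\mathbf X\rangle$ ranges over an interval of length at most one. By (F1),
$$\tfrac\varepsilon2\langle\alpha,\mathbf m_a\rangle\le\ln Z(a)\le\tfrac\varepsilon2\langle\alpha,\mathbf m_a\rangle+\tfrac{\varepsilon^2}{32}.$$
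The tilt therefore adds at most $\varepsilon\kappa_v/2$ to the log-probability of any run producing $\mathbf x$. To that of any run producing $\mathbf y$, it adds at least
$$\frac{\varepsilon\kappa_v}2+\frac\varepsilon8-\frac{\varepsilon^2}{32}\ \ge\ \frac{\varepsilon\kappa_v}2+\frac\varepsilon{16}.$$

The sets $U_v$ of distinct cut vertices are disjoint. Let $\theta$ use the tilted parameters on each of them and the nominal parameters elsewhere. Then $\theta$ is compatible, and the changes in log-probability add up over the cut vertices. With $K:=\sum_{v\text{ cut}}\varepsilon\kappa_v/2$, summing over runs gives
$$\mathbb P_\theta(\mathbf x,\mathbf e)\le e^K\,\mathbb P_0(\mathbf x,\mathbf e),\qquad\mathbb P_\theta(\mathbf y,\mathbf e)\ge e^{K+\varepsilon D(\mathbf x,\mathbf y)/16}\,\mathbb P_0(\mathbf y,\mathbf e).\qquad∎$$

**Proof of Theorem 1.** If $\mathbf x$ dominates $\mathbf y$, then $\mathbb P_0(\mathbf x,\mathbf e)>0$ and the left-hand side in Lemma 4 is less than one. Hence
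$$\mathbb P_0(\mathbf y,\mathbf e)^k\le(\delta/2M)^{D(\mathbf x,\mathbf y)}\,\mathbb P_0(\mathbf x,\mathbf e)^k .$$
By Lemma 3, the sum over all such $\mathbf y$ is at most $\sum_{D\ge1}(\delta/2)^D\,\mathbb P_0(\mathbf x,\mathbf e)^k\le\delta\,\mathbb P_0(\mathbf x,\mathbf e)^k$. ∎

**Proof of Theorem 2.** Every non-maximal explanation is dominated by a maximal one. Summing Theorem 1 over the maximal explanations gives
$$\sum_{\mathbf y\text{ not maximal}}\mathbb P_0(\mathbf y,\mathbf e)^k\le\delta\sum_{\mathbf x\text{ maximal}}\mathbb P_0(\mathbf x,\mathbf e)^k . \tag{2}$$
Together with Lemma 1, this proves (a).

For (b), let $p^*$ be the largest value of $\mathbb P_0(\cdot,\mathbf e)$. Before each removal, every explanation extends some configuration in the queue. Each removed configuration therefore has $W_{\theta^0,k}(\mathbf u)\ge(p^*)^k$. In particular, the output is a marginal MAP.

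By (2) with $\delta=1$, we have $W_{\theta^0,k}(\emptyset)\le2A(p^*)^k$. Configurations of the same length have disjoint sets of extensions, so at most $2A$ of each length are removed. The algorithm thus makes $O(An)$ calls to Lemma 1. ∎

**Proof of Lemma 5.** For each queried variable $X_j$, fix a decomposition $S_1,\dots,S_p$ of the path from the root to its leaf, with $p\le L$.

Define functions $\varphi_i$ on the branches at the bottom of $S_i$ as follows. The function $\varphi_p$ is the value that the branch gives to $X_j$. For $i\ge2$, let $\varphi_{i-1}(b):=(\Pi_{S_i}\varphi_i)(a)$, where $a$ is the node at the top of $S_i$ to which $b$ leads. These functions take values in $[0,1]$ and do not depend on $\mathbf y$.

Put $\sigma_i:=\langle\nu_{S_i},\varphi_i\rangle$ for $i\ge1$, and let $\sigma_0$ be the value of $\Pi_{S_1}\varphi_1$ at the root. Then $\sigma_p=y_j$, and $\sigma_0$ does not depend on $\mathbf y$. Definition 4 gives
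$$\sigma_i=\sigma_{i-1}+\langle r(\lambda_{S_i}),\varphi_i\rangle+\langle\Delta_{S_i},\varphi_i\rangle .$$
The middle term on the right does not depend on $\mathbf y$. The last term has absolute value at most $c$ unless $S_i$ is defective.

Let $i$ be the last index for which $S_i$ is defective, or zero if there is none. Then $y_j$ equals $\sigma_i$ plus a known quantity, up to an error of at most $cL=1/4$.

Now describe $\mathbf y$ by its $D$ defective segments and by $R$ branches for each of them. For a defective segment $S$, the numbers $\sigma_i$ with $S_i=S$ form a vector with at most one coordinate per queried variable. This vector is a convex combination, with weights $\nu_S$, of fixed vectors indexed by the bottom branches of $S$. By (F2), suitable $R$ branches determine it with error less than $1/4$.

Rounding then recovers every $y_j$. There are at most $(4nN^R)^D\le M^D$ descriptions. ∎

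**Proof of Lemma 6.** We use the bounds $t\le\beta t\le c/16$ and $12\eta L\le c/4$, which follow from the choice of the constants.

*The parameters remain compatible.* The coordinates of $\nu_S-\mu_S\Pi_S$ lie in $[-1,1]$. If $|\lambda_S(b)|\ge\beta^{-1}\ln3N$, then $|r(\lambda_S(b))|>1$, so an update moves this coordinate towards zero. Hence at all times
$$\|\lambda\|_\infty\le\beta^{-1}\ln3N+t\le\eta .$$
Each vertex lies in at most $L$ segments. By Lemma 2, each parameter changes by a factor of at most $e^{2\eta L}\le1+\varepsilon$.

*The normalisers change little.* Let $Q_S$ be the kernel from the top nodes to the bottom branches of $S$ just before $S$ is tilted. Then
$$Z_S(a)=\sum_bQ_S(a,b)e^{\lambda_S(b)},\qquad\Pi_S(a,b)=\frac{Q_S(a,b)e^{\lambda_S(b)}}{Z_S(a)} .$$
At level zero, $Q_S$ is given by $\theta^0$. At higher levels, $Q_S$ is the composition of $\Pi_{S_1}$ and $\Pi_{S_2}$, where $S_1$ and $S_2$ are the two halves of $S$. Let $a_S$ and $b_S$ be the top node and bottom branch of a run $T$ on $S$. By Lemma 2,
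$$\mathbb P_\lambda(T)=\mathbb P_0(T)\prod_S\frac{e^{\lambda_S(b_S)}}{Z_S(a_S)} . \tag{3}$$

Let $\mathcal D$ be the set of defective segments and $h:=\lambda'-\lambda$. A prime marks a quantity computed from $\lambda'$. Let $\xi_S$ and $\zeta_S$ be the largest values of $|\ln(Q'_S/Q_S)|$ and $|\ln(\Pi'_S/\Pi_S)|$ over the nonzero entries. The set of these entries does not depend on $\lambda$. Put
$$\tilde Z_S(a):=\sum_bQ_S(a,b)e^{\lambda'_S(b)} .$$

Corresponding rows of $Q_S$ and $Q'_S$ are at total variation distance at most $1-e^{-\xi_S}\le\xi_S$. Since $e^{\lambda'_S}$ takes values in $[e^{-\eta},e^\eta]$,
$$|\ln(Z'_S/\tilde Z_S)|\le(e^{2\eta}-1)\,\xi_S\le3\eta\,\xi_S . \tag{4}$$
Both $|h_S|$ and $|\ln(\tilde Z_S/Z_S)|$ are at most $t$ for $S\in\mathcal D$, and both vanish otherwise. Therefore
$$\zeta_S\le(1+3\eta)\,\xi_S+2t\,\mathbf 1[S\in\mathcal D],\qquad\xi_S\le\zeta_{S_1}+\zeta_{S_2},$$
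with $\xi_S=0$ at level zero.

As $(1+3\eta)^L\le2$, unrolling this recursion bounds $\xi_S$ by $4t$ times the number of defective segments strictly contained in $S$. Each segment is contained in at most $L$ others, so
$$\sum_S3\eta\,\xi_S\le12\eta Lt\,|\mathcal D|\le\frac{tc}4\,|\mathcal D| . \tag{5}$$

*The sample gains probability.* For $S\in\mathcal D$, (F1) gives
$$\ln\frac{\tilde Z_S(a)}{Z_S(a)}=\ln\sum_b\Pi_S(a,b)e^{h_S(b)}\le(\Pi_Sh_S)(a)+\frac{t^2}2 .$$
Combining this with (3), (4) and (5), every run satisfies
$$\ln\frac{\mathbb P_{\lambda'}(T)}{\mathbb P_\lambda(T)}\ge\sum_{S\in\mathcal D}\Big[h_S(b_S)-(\Pi_Sh_S)(a_S)-\frac{t^2}2-\frac{tc}4\Big].$$
Average over $T$ drawn from $\mathbb P_\lambda(\cdot\,|\,\mathbf y,\mathbf e)$. Jensen's inequality yields
$$\ln\frac{\mathbb P_{\lambda'}(\mathbf y,\mathbf e)}{\mathbb P_\lambda(\mathbf y,\mathbf e)}\ge\sum_{S\in\mathcal D}\Big[\langle\nu_S-\mu_S\Pi_S,h_S\rangle-\frac{t^2}2-\frac{tc}4\Big]. \tag{6}$$

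*The penalty grows by less.* The second derivative of $\cosh(\beta z)/(\beta N)$ is $\beta\cosh(\beta z)/N$, which is at most $\beta(|r(z)|+1/N)$. Over a step of length $t$ it changes by a factor of at most $e^{\beta t}\le2$. There are at most $N$ branches at the bottom of $S$, and $\|r(\lambda_S)\|_1\le\|\Delta_S\|_1+2$. By Taylor's theorem,
$$\Psi(\lambda')-\Psi(\lambda)\le\sum_{S\in\mathcal D}\Big[\langle r(\lambda_S),h_S\rangle+\beta t^2\big(\|\Delta_S\|_1+3\big)\Big]. \tag{7}$$

Subtract (7) from (6). Since $\langle\Delta_S,h_S\rangle=t\|\Delta_S\|_1$ and $\|\Delta_S\|_1>c$, each defective segment contributes at least
$$t\Big[(1-\beta t)\|\Delta_S\|_1-3\beta t-\frac t2-\frac c4\Big]\ge tc\Big[\frac{15}{16}-\frac3{16}-\frac1{32}-\frac14\Big]\ge\tau .\qquad∎$$

**Proof of Theorem 3.** The output PSDD is compatible by Lemma 6. An explanation with $\pi(\mathbf x)>1/2$ is its unique marginal MAP. Step 2 finds such an explanation whenever there is one, because each of its coordinates then has marginal probability above $1/2$.

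To bound the number of updates, consider
$$\Phi(\lambda):=\frac1k\ln\sum_{\mathbf y}\mathbb P_\lambda(\mathbf y,\mathbf e)^k-\Psi(\lambda).$$
We always have $\Phi\le0$. Also $\Phi(0)\ge-\ell-4n$, because every nominal run has probability at least $2^{-\ell}$ and $\Psi(0)\le4n$.

Suppose that the algorithm does not stop at $\lambda$, and let $\mathbf y$ be the sample. By Lemma 6,
$$\Phi(\lambda')\ge\ln\mathbb P_{\lambda'}(\mathbf y,\mathbf e)-\Psi(\lambda')\ge\Phi(\lambda)+\frac1k\ln\pi(\mathbf y)+\tau D_\lambda(\mathbf y).$$
The expected increase of $\Phi$ is therefore at least $\tau\bar D-H(\pi)/k$, where $H$ is the entropy and $\bar D$ is the mean of $D_\lambda$ under $\pi$.

By Lemma 5, at most one explanation has no defective segment. Its mass is at most $1/2$, so $\bar D\ge1/2$. The same lemma gives $\sum_{\mathbf y}(2M)^{-D_\lambda(\mathbf y)}\le2$. By Gibbs' inequality,
$$H(\pi)\le\bar D\ln(2M)+\ln2\le\bar D\ln(8M).$$
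With our choice of $k$, the expected increase is at least $\tau\bar D/2\ge\tau/4$. Summing over the first $i$ rounds and letting $i$ grow, the expected number of updates is at most $4(\ell+4n)/\tau$.

We have $1/\tau=O(\beta/c^2)=O(\varepsilon^{-1}L^4\log N)$, so $k=O(\varepsilon^{-1}\log^{11}N)$.

All arithmetic can be done exactly. The coordinates of $\lambda$ are integer multiples of $t$, the number $e^t$ is rational, and $\beta$ is an integer. So $e^{\lambda_S(b)}$ and $r(\lambda_S(b))$ are rationals of length polynomial in $\log N$ and $1/\varepsilon$. In each round, $\theta(\lambda)$ is recomputed from $\theta^0$. Each of its $O(\log n)$ levels of tilts multiplies the encoding length by at most a polynomial in $N$. By Lemma 1, a round takes time $N^{O(k)}\,\mathrm{poly}(\ell)$. ∎

**Proof of Theorem 4.** *Isolation.* Take a 3-CNF formula with $m$ clauses of three literals each. Introduce one queried variable for each of the $3m$ variable occurrences. Fewer than $3m$ linear equations over $\mathbb F_2$ express that the occurrences of each variable agree.

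Add a uniformly random number, between $1$ and $3m+1$, of uniformly random affine equations. Write the resulting system, which has at most $7m$ equations, as $B\mathbf y=\mathbf f$. Call $\mathbf y$ a *solution* if it satisfies this system and all the clauses.

An unsatisfiable formula has no solution. By the lemma of Valiant and Vazirani [19], a satisfiable formula has exactly one solution with probability $\Omega(1/m)$.

*Fingerprints.* Let $d:=\lceil\sqrt{m/\varepsilon}\,\rceil$, which is at most $m$ for large $m$. Split the clauses into $d$ nonempty blocks of at most $\lceil m/d\rceil$ clauses. Write accordingly $B\mathbf y=\sum_iB_i\mathbf y_i$, and let $Y_i$ be the set of configurations $\mathbf y_i$ that satisfy the clauses of block $i$.

Let $q$ be the least power of two greater than $7m(1+\varepsilon)^{2d+2}$. For $z\in\mathbb F_q$, the map $h_z(\mathbf w):=\sum_jw_jz^{j-1}$ is linear over $\mathbb F_2$. If $B\mathbf y\ne\mathbf f$, then $h_z(B\mathbf y)=h_z(\mathbf f)$ for fewer than $7m$ values of $z$.

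*The diagram.* There are $\log_2q$ hidden variables encoding $z$, and one variable $E$ observed to be true. Along the right spine of the vtree hang, in order, a subtree for the hidden variables, one subtree for each block, and the leaf of $E$. The nodes along the spine are as follows.

- The root has one element $(z,a_{1,z,0})$ for each $z$.
- For $i\le d$ and $\sigma\in\mathbb F_q$, the node $a_{i,z,\sigma}$ has one element for each configuration $\mathbf y_i$. Its prime is $\mathbf y_i$. Its sub is $a_{i+1,z,\sigma+h_z(B_i\mathbf y_i)}$ if $\mathbf y_i\in Y_i$, and false otherwise.
- The node $a_{d+1,z,\sigma}$ is the literal $E$ if $\sigma=h_z(\mathbf f)$, and $\neg E$ otherwise.

The primes are complete conjunctions of literals, so they form partitions. Each has a diagram of size polynomial in $m$, in which runs meet only single-branch nodes. Let $\theta^0$ be uniform on the branches of each node, and let the credal sets be exactly the sets (1).

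*Robustness.* Put $\kappa:=\prod_i|Y_i|^{-1}$. A solution has $\mathbb P_0(\mathbf y,E)=\kappa$, and every other explanation has $\mathbb P_0(\mathbf y,E)\le7m\kappa/q$.

A run meets at most $d+1$ nodes with more than one branch. A compatible PSDD therefore changes each of these probabilities by a factor of at most $(1+\varepsilon)^{d+1}$. By the choice of $q$, a unique solution is robust.

*Size.* The diagram is built in time polynomial in $m$, $q$ and $2^{3\lceil m/d\rceil}$. We have $\log_2q=O(\varepsilon d+\log m)$ and $m/d\le\sqrt{\varepsilon m}$. So there is an absolute constant $C$ such that $N,\ell\le2^{C\sqrt{\varepsilon m}}$ once $m$ is large enough in terms of $\varepsilon$.

An algorithm as in the statement would thus take time $2^{c_1C^2m+O(\sqrt m)}$. Run it with this time limit on $O(m)$ independent isolations, and accept if some output is a solution. This decides satisfiability with bounded error. For $c_1:=c_0/(2C^2)$, it contradicts the hypothesis. ∎

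**Proof of Theorem 5.** Use the same isolation and fingerprints, with $q$ the least power of two that is at least $14m$. There are $K:=3m+\log_2q$ bits in $(z,\mathbf y)$.

Make each of these bits the parity of $w:=\lceil\log_24K\rceil$ fresh Boolean roots, through a chain of deterministic gates. The roots are nominally uniform.

A further chain of deterministic variables reads the $K$ bits one at a time. It stores $z$, the partial fingerprint, whether the current clause is satisfied, and whether all previous clauses were. Each of these variables has $O(q^2)$ states. The observed variable $E$ at the end of the chain is true if and only if all the clauses hold and $h_z(B\mathbf y)=h_z(\mathbf f)$. This is a polytree of polynomial size.

Under (1), each root has probability in $[1/4,3/4]$. In any compatible network the $K$ bits are independent, and each takes either value with probability between $(1-2^{-w})/2$ and $(1+2^{-w})/2$. Every configuration of the bits therefore has probability between $\frac34\,2^{-K}$ and $\frac32\,2^{-K}$.

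A solution has $\mathbb P(\mathbf y,E)\ge\frac34\,q\,2^{-K}$. Any other explanation has $\mathbb P(\mathbf y,E)<\frac32\cdot7m\,2^{-K}\le\frac34\,q\,2^{-K}$. A unique solution is thus robust, and finding it decides satisfiability as in the previous proof. ∎
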